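\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bbX}{\mathbb{X}}

\title{Constructing a Colour-Free Chain Event Graph from a Staged Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Chain Event Graph (CEG) records some of the assumptions of a staged tree in its topology and the rest in the colours of its vertices. We ask when the same model can be redrawn, on any event tree, so that the topology records everything. We show that this is possible exactly when the tree is square-free, its model is log-linear, and a binary vector space built from the possible structural zeros of the model is the cycle space of a graph. A cubic-time algorithm decides this and constructs the colour-free CEG. Its output has the fewest vertices and the fewest edges of all CEGs of the model, and it is unique up to reversing two-terminal subgraphs. A Bayesian Network has a colour-free CEG if and only if it has no v-structure and its skeleton is an interval graph. We also give an exact formula for the least number of edges of a CEG whose model contains a given Bayesian Network.
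\end{abstract}

\section{Introduction}

When different groups of patients receive different tests, or when some events make others impossible, the outcomes of a process do not form a product space. Staged trees and Chain Event Graphs (CEGs) were designed for such processes \citep{smith2008}. A staged tree gives the same colour to vertices that share their transition probabilities. Its CEG is obtained by merging vertices whose entire coloured futures agree.

\citet{shenvi2020} study this merging for arbitrary staged trees and prove that the tree can be recovered from the CEG. The recovery uses the colours. If two vertices agree about the next step and differ later on, they remain separate, and only their colour tells the reader that they are related. A CEG in which this never happens is called \emph{simple} in the literature. We call it \emph{colour-free}, since it usually has parallel edges. Such a CEG is an ordinary flow chart with one free probability vector at each vertex. The class has a separation theorem \citep{thwaites2015} and its own learning algorithms \citep{leonelli2022}.

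The merging is as economical as possible for the event tree that it is given. However, one model can be drawn on many event trees, and whether any colours survive depends on the tree that happened to be elicited. So it is natural to ask when the construction can be carried further. \emph{Given a staged tree, does its model have a CEG that needs no colours, and how can we find it?} To our knowledge this question has not been posed before. Trying all orders of the variables would not settle it, because the new tree may be non-stratified and its florets need not correspond to variables.

We make three contributions. The first is a characterisation of the staged trees for which the answer is yes, with a polynomial-time construction. We assume nothing about stratification or about where a colour may recur. The second is a proof that the constructed graph is a smallest CEG of the model, together with a description of all the other smallest ones. The third is an explicit solution for two families: Bayesian Networks (BNs), and testing processes with structural missing values.

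Section \ref{sec:notation} sets up the notation. Section \ref{sec:algorithm} gives the algorithm, states its properties and compares it with earlier work. Section \ref{sec:applications} treats the two families, and Section \ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\section{Notation and Preliminaries}\label{sec:notation}

\begin{example}\label{ex:tests}
A patient is seen in a hospital ($h$), a care home ($c$) or a general practice ($g$). Hospitals give two tests $a$ and $b$, care homes give only $a$, and practices give only $b$. Each test is positive or negative, with a probability that depends neither on the setting nor on the other result. There are eight outcomes. The CEG of the natural staged tree has the nine edges
\[
w_0\xrightarrow{h}w_1,\quad w_0\xrightarrow{c}w_2,\quad w_0\xrightarrow{g}w_3,\quad
w_1\overset{a\pm}{\rightrightarrows}w_3,\quad
w_2\overset{a\pm}{\rightrightarrows}w_\infty,\quad
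w_3\overset{b\pm}{\rightrightarrows}w_\infty .
\]
The vertices $w_1$ and $w_2$ share a colour and cannot be merged.
\end{example}

Fix a finite set $\Omega$ of at least two outcomes. An \emph{event tree} is a rooted tree whose leaves are identified with $\Omega$ and whose other vertices, the \emph{situations}, have at least two children. A \emph{staged tree} also has a partition $\mathbb U$ of the situations into \emph{stages}, shown as colours. Each stage $u$ has a set $L_u$ of labels, and the edges leaving any situation in $u$ are labelled bijectively by $L_u$. We treat the colour as part of the label, so the sets $L_u$ are disjoint. Their union is $L$.

Situations whose labelled subtrees are isomorphic form a \emph{position}. Merging each position into one vertex, and all leaves into a sink $w_\infty$, gives the CEG $\calC$, with root $w_0$. We identify each outcome with its root-to-sink path.

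Let $n_l(\omega)$ be the number of times that label $l$ occurs on $\omega$, and put $A_l=\{\omega:n_l(\omega)>0\}$. Let $\Theta$ be the set of positive vectors $(\theta_l)_{l\in L}$ that sum to one on each $L_u$. The \emph{model} of $\calC$ is
\[
\calM(\calC)=\{p_\theta:\theta\in\Theta\},\qquad p_\theta(\omega)=\prod_{l\in L}\theta_l^{\,n_l(\omega)} .
\]
Its dimension is $d=|L|-|\mathbb U|$. Two CEGs on $\Omega$ are \emph{equivalent} if they have the same model.

We call $\calC$ \emph{square-free} if no path visits a stage twice. Let $R(\calC)\subseteq\mathbb R^\Omega$ be spanned by the constant function $1$ and the functions $n_l$. We call $\calC$ \emph{log-linear} if $\dim R(\calC)=d+1$. Lemma \ref{lem:model} justifies this name.

\begin{definition}[Colour-free CEG]
A CEG is \emph{colour-free} if every stage is a single position. A colour-free CEG is \emph{reduced} if every vertex other than the root has at least two incoming edges.
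\end{definition}

By a \emph{network} we mean a directed acyclic multigraph with a root and a sink, in which every vertex and edge lies on a root-to-sink path, and whose root-to-sink paths are identified with $\Omega$. The colour-free CEGs are exactly the networks in which every vertex other than the sink has at least two outgoing edges. Indeed, we can unfold such a network into a tree and let the copies of each vertex form a stage. In a colour-free CEG we do not distinguish between an edge and its label.

\begin{definition}[Primitive event]
A \emph{zero set} of a model $\calM$ is a set $\{\omega:p(\omega)=0\}$ with $p$ in the closure of $\calM$. A \emph{primitive event} is an inclusion-minimal non-empty zero set. We write $\kappa(\calM)$ for the number of primitive events.
\end{definition}

Thus the primitive events are the smallest sets of outcomes that can become structural zeros. They depend only on the model. They are also easy to read from any CEG: by Lemma \ref{lem:primitive}, the sets $A_l$ are distinct and the primitive events are the minimal ones among them. We call the corresponding labels \emph{primitive}.

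\subsection{Why not just Erase the Colours?}

Giving every position its own parameters always produces a colour-free CEG, but it enlarges the model whenever a colour was repeated. In Example \ref{ex:tests} the dimension would rise from four to five. Changing the tree can remove the colours at no such cost.

\setcounter{example}{0}
\begin{example}[Continued]
The same model has the colour-free CEG
\[
w_0\overset{a\pm}{\rightrightarrows}x,\quad w_0\xrightarrow{g}y,\quad x\xrightarrow{h}y,\quad x\xrightarrow{c}w_\infty,\quad y\overset{b\pm}{\rightrightarrows}w_\infty .
\]
The new probabilities are $(\theta_h+\theta_c)\theta_{a\pm}$ and $\theta_g$ at the root, $\theta_h/(\theta_h+\theta_c)$ and $\theta_c/(\theta_h+\theta_c)$ at $x$, and $\theta_{b\pm}$ at $y$. The first floret mixes two test results with a setting, so it corresponds to none of the original variables.
\end{example}

The gain in size can be exponential. Take $k$ independent pairs $(X_i,Y_i)$ of binary variables, with arbitrary dependence inside each pair. If the tree lists all the $X_i$ first, its CEG has more than $2^k$ vertices. A chain of $k$ bundles of four parallel edges is a colour-free CEG of the same model.

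\section{An Algorithm to Construct a Colour-Free CEG}\label{sec:algorithm}

The input is the CEG $\calC$ of any staged tree. The idea is to make one edge for each primitive event, and then to work out how these edges must be joined. If an extra edge $*$ is added from the sink to the root, every outcome becomes a cycle. So we look for a graph with prescribed cycles. Graphs may have parallel edges, and the \emph{cycle space} of a graph is the span over $\mathbb F_2$ of the incidence vectors of its cycles.

\medskip
\noindent\textbf{Step 1: Screening.} Report failure unless $\calC$ is square-free and log-linear.

\smallskip
\noindent\textbf{Step 2: Selection.} Find the set $P$ of primitive labels. For an outcome $\omega$, put $\pi(\omega)=\{e\in P:\omega\in A_e\}$, and let $z(\omega)\in\mathbb F_2^{P\cup\{*\}}$ be the incidence vector of $\pi(\omega)\cup\{*\}$. Compute a basis of
\[
Z=\operatorname{span}_{\mathbb F_2}\{z(\omega):\omega\in\Omega\}.
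\]

\noindent\textbf{Step 3: Realisation.} Find a connected undirected graph $H$ with edge set $P\cup\{*\}$ and cycle space $Z$. Report failure if there is none.

\smallskip
\noindent\textbf{Step 4: Orientation.} Name the ends of $*$ as $w_0$ and $w_\infty$, in either order, and delete $*$. For each $e\in P$ choose an outcome $\omega\in A_e$. Direct $e$ in the way that it is traversed by the path $\pi(\omega)$ from $w_0$ to $w_\infty$.
\medskip

Step 3 uses only parity information. It is therefore not obvious that the sets $\pi(\omega)$ are paths, that they agree about directions, or that the final graph has no additional paths. Our main theorem, proved in Appendix \ref{app:existence}, shows that all of this is automatic.

\begin{theorem}[Existence]\label{thm:existence}
A CEG $\calC$ is equivalent to a colour-free CEG if and only if
\begin{enumerate}
\item[(i)] $\calC$ is square-free,
\item[(ii)] $\calC$ is log-linear, and
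\item[(iii)] $Z$ is the cycle space of a graph.
\end{enumerate}
In that case, for all choices in Steps 3 and 4, the algorithm returns a reduced colour-free CEG equivalent to $\calC$, in which the path of $\omega$ is $\pi(\omega)$. The algorithm can be run in $O(m^3)$ operations, where $m=|E(\calC)|$.
\end{theorem}

The outcomes are never listed, so the bound holds even when the tree is exponentially larger than $\calC$. Given $p\in\calM(\calC)$, the transition probabilities on the edges $e$ leaving a vertex of the output are proportional to $p(A_e)$.

Removing the colours might be expected to cost extra vertices. The opposite is true, as we prove in Appendix \ref{app:size}.

\begin{theorem}[Optimal size]\label{thm:size}
Every CEG $\calC$ whose model $\calM$ has dimension $d$ satisfies
\[
|E(\calC)|\ge\kappa(\calM),\qquad |V(\calC)|\ge\kappa(\calM)-d+1 .
\]
Each bound is attained if and only if $\calC$ is colour-free and reduced.
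\end{theorem}

So when the algorithm succeeds, its output minimises both counts over the whole equivalence class, and every equivalent CEG with a repeated colour is strictly larger.

It remains to say how far the model determines the output. For a reduced colour-free CEG $\calG$, let $\widehat\calG$ be the underlying undirected graph with the edge $*=w_\infty w_0$ added. A \emph{segment} is a set $K\subseteq E(\calG)$ such that exactly two vertices $x,y$ of $\widehat\calG$ meet both an edge in $K$ and an edge outside $K$. To \emph{reverse} $K$, interchange $x$ and $y$ as endpoints of the edges of $K$, and then reverse the direction of these edges. Each outcome keeps its set of edges. The whole of $E(\calG)$ is a segment, and reversing it reads the CEG backwards. The next result is proved in Appendix \ref{app:unique}.

\begin{theorem}[Uniqueness]\label{thm:unique}
Two reduced colour-free CEGs are equivalent if and only if, up to renaming vertices and edges, one is obtained from the other by a sequence of segment reversals. If $\widehat\calG$ is 3-connected, the only smallest CEGs of $\calM(\calG)$ are $\calG$ and $\calG$ read backwards.
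\end{theorem}

In Example \ref{ex:tests}, the graph $\widehat\calG$ is $K_4$ with two edges doubled. That model therefore has exactly two smallest CEGs.

\subsection{Related Work}

\citet{silander2013} and \citet{shenvi2020} compress a fixed staged tree. \citet{gorgen2018} describe how to move between equivalent square-free trees by swaps and resizes. \citet{gorgen2018b} use primary decomposition to list the trees with a given interpolating polynomial, which form part of an equivalence class. These methods explore a class, and they give no efficient test for a colour-free member.

The closest statistical work is that of \citet{leonelli2022}. They observe that a simple tree can be equivalent to a non-simple one. Building on \citet{smith2008}, they also characterise the BNs whose tree, in a given order of the variables, is simple. Theorems \ref{thm:existence} and \ref{thm:bn} range over all event trees. Condition (ii) is the toric case, which \citet{duarte2020} study through balanced trees. The link between zero sets and faces of a log-linear model is classical \citep{geiger2006}.

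The closest combinatorial work concerns flow polytopes. \citet{higashitani2026} contract idle edges, index the facets of the polytope by the edges that remain, and identify the matroid of facet normals with the dual of the cycle matroid. Lemma \ref{lem:reduce} and the necessity of (iii) are statistical counterparts of these facts, and Theorem \ref{thm:unique} rests on the theorem of \citet{whitney1933}. Step 3 is the graph realisation problem, solved by \citet{tutte1960} and in almost linear time by \citet{bixby1988}. \citet{bixby1980} used it to uncover networks hidden in linear programs. The main new step here is the sufficiency of (i)--(iii).

Lower bounds for decision diagrams in terms of pathwidth are well established \citep{amarilli2020}, and Theorem \ref{thm:bn}(a) borrows their idea of exchanging halves of paths at a vertex. In our setting a vertex need not query a variable, and the bound is exact.

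\section{Applications}\label{sec:applications}

Let $D$ be a directed acyclic graph on variables $X_1,\dots,X_r$ with finite state spaces $\bbX_i$, each of size at least two. Write $\bbX_B=\prod_{i\in B}\bbX_i$, and let $\calM_D$ be the model of positive distributions on $\Omega=\prod_i\bbX_i$ that factorise along $D$. The \emph{family} of a variable consists of it and its parents. Two variables are adjacent in the \emph{moral graph} if they lie in a common family. A \emph{v-structure} is a pair of parents of one variable that are not adjacent in $D$.

A \emph{path decomposition} of a graph is a sequence of vertex sets $B_1,\dots,B_k$, called bags, such that each vertex lies in a non-empty run of consecutive bags and each edge lies in some bag. Put
\[
\mu(D)=\min\Big\{\sum_{j}|\bbX_{B_j}| : B_1,\dots,B_k\text{ is a path decomposition of the moral graph of }D\Big\}.
\]

\begin{theorem}[Bayesian Networks]\label{thm:bn}\leavevmode
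\begin{enumerate}
\item[(a)] The least number of edges of a CEG whose model contains $\calM_D$ is $\mu(D)$. It is attained by a colour-free CEG.
\item[(b)] $\calM_D$ is itself the model of a colour-free CEG if and only if $D$ has no v-structure and its skeleton is an interval graph.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:bn}. By (a), if the moral graph has pathwidth $w$, then every CEG of $\calM_D$ has at least $2^{w+1}$ edges, whatever its colours and its event tree. By (b), decomposability is not enough to remove the colours. For instance, the Markov tree with three arms of length two satisfies (i) and (ii) but is not an interval graph.

Our second family generalises Example \ref{ex:tests}. A \emph{testing process} has a finite set $I$ of at least two settings and finitely many tests, each with at least two possible results. Test $j$ is given in a non-empty set $T_j\subseteq I$ of settings and is structurally missing elsewhere. The staged tree first chooses the setting and then runs through the tests given there. All situations for one test form one stage. Two tests $j,k$ \emph{overlap} if $T_j$ and $T_k$ intersect and neither contains the other.

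\begin{theorem}[Structural missing values]\label{thm:tests}
The model of a testing process has a colour-free CEG if and only if the graph of overlapping tests is bipartite.
\end{theorem}

The proof is in Appendix \ref{app:tests}. For example, arrange an odd number of settings in a circle and let each neighbouring pair share one test. This model needs colours, but dropping any one test removes the need. So a minimal obstruction can involve arbitrarily many stages.

\section{Discussion}\label{sec:discussion}

Whether a staged tree model needs colours can be decided in polynomial time. When it does not, the same computation finds its smallest CEG, and Theorem \ref{thm:unique} lists the alternatives.

The new graph represents the same distributions, but its edges need not follow the order in which events occur, as Example \ref{ex:tests} shows. A causal reading of the original tree therefore need not carry over. For models that fail the test, Theorems \ref{thm:size} and \ref{thm:bn}(a) give only lower bounds on the size of an equivalent CEG. We have also considered only finite trees. It would be interesting to have a version for dynamic CEGs, where paths can revisit a position and condition (i) has to be replaced.

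\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}

For a subspace $R\subseteq\mathbb R^\Omega$ containing $1$, let $\calE(R)$ be the set of positive distributions $p$ with $\log p\in R$. It is homeomorphic to $\mathbb R^{\dim R-1}$.

\begin{lemma}\label{lem:model}
Let $\calC$ be a CEG, with $\calM=\calM(\calC)$ and $R=R(\calC)$.
\begin{enumerate}
\item[(a)] The map $\theta\mapsto p_\theta$ is a homeomorphism from $\Theta$ onto $\calM$. The closure of $\calM$ is $\{p_\theta:\theta\in\overline\Theta\}$, and its positive members form $\calM$.
\item[(b)] $R$ is spanned by $1$ and the functions $\log p$ with $p\in\calM$.
\item[(c)] $\dim R\ge d+1$, with equality if and only if $\calM=\calE(R)$.
\item[(d)] $\calC$ is square-free if and only if the closure of $\calM$ contains every point mass.
\item[(e)] Every colour-free CEG is square-free and log-linear.
\end{enumerate}
In particular, $d$, $R$ and conditions (i) and (ii) depend only on the model.
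\end{lemma}

\begin{proof}
(a) For an edge of the tree labelled $l$, the parameter $\theta_l$ is the probability of reaching its head divided by that of reaching its tail. This gives a continuous inverse. The closure is as stated because $\overline\Theta$ is compact. If $\theta_l=0$, then $p_\theta$ vanishes on $A_l\neq\emptyset$.

(b) Since $\log p_\theta=\sum_l(\log\theta_l)n_l$, it suffices to show that the vectors $(\log\theta_l)_l$ span $\mathbb R^L$. Suppose that $\sum_lc_l\log\theta_l=0$ on $\Theta$. Letting one $\theta_l$ tend to zero while the others stay away from zero gives $c_l=0$.

(c) By (a) and (b), $\calM$ is a closed subset of $\calE(R)$ homeomorphic to $\mathbb R^d$. Hence $d\le\dim R-1$, with equality if $\calM=\calE(R)$. Conversely, if the dimensions agree, then $\calM$ is open in $\calE(R)$ by invariance of domain. As $\calE(R)$ is connected, the two sets coincide.

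(d) If $\calC$ is square-free, we obtain the point mass at $\omega$ by setting $\theta_l=1$ for the labels on $\omega$. If a path visits a stage twice, then some path uses two different labels $l,l'$ of that stage. Its probability is always at most $\theta_l\theta_{l'}\le1/4$.

(e) Square-freeness follows from acyclicity. At each vertex other than the sink, the sum of $n_e$ over outgoing edges equals the sum over incoming edges, or $1$ at the root. Choose one outgoing edge at each such vertex. Taken in topological order, these identities express the chosen $n_e$ through $1$ and the $d$ others. So $\dim R\le d+1$.
\end{proof}

\begin{lemma}\label{lem:primitive}
In any CEG, distinct labels $l$ have distinct sets $A_l$, and the primitive events are the minimal sets among them.
\end{lemma}

\begin{proof}
The zero set of $p_\theta$, for $\theta\in\overline\Theta$, is the union of the $A_l$ with $\theta_l=0$. Each single $A_l$ arises in this way. This proves the second claim.

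Suppose that $A_l=A_k$ with $l\ne k$. Follow a path in this set up to and including its first edge labelled $l$ or $k$, say $l$. Every situation offers two labels, so the path can be completed without using $k$. The result lies in $A_l\setminus A_k$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:reduce}\leavevmode
\begin{enumerate}
\item[(a)] Given a network, let $R$ be spanned by $1$ and the indicator functions of its edges. There is a reduced colour-free CEG with model $\calE(R)$. In particular, every colour-free CEG is equivalent to a reduced one.
\item[(b)] A colour-free CEG is reduced if and only if all its edges are primitive.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $e$ is the only edge entering its head, or the only edge leaving its tail. No other directed path joins its ends, so contracting $e$ creates no directed cycle. The root and sink stay distinct because $|\Omega|\ge2$, and the root-to-sink paths before and after the contraction correspond bijectively. The indicator of $e$ is either $1$ or a sum of indicators of neighbouring edges, so $R$ is unchanged. Repeating this gives a reduced colour-free CEG. Its model is $\calE(R)$ by Lemma \ref{lem:model}(c) and (e).

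(b) Let the CEG be reduced and let $e\ne f$ be edges. Walking forwards and backwards from $e$, we have at least two choices at each step, so we can avoid $f$. Thus $A_e\not\subseteq A_f$, and all edges are primitive.

Conversely, let $f$ be the only edge entering a vertex $w$. The last non-sink vertex in a topological order sends at least two edges to the sink, so $w\ne w_\infty$. An edge $e$ leaving $w$ has $A_e\subsetneq A_f$, so $f$ is not primitive.
\end{proof}

A \emph{policy} $\sigma$ is a set of labels containing exactly one label of each stage. Following it from the root gives an outcome $\omega_\sigma$. If $\calC$ is square-free, every outcome has this form. For each of the $d$ labels $l\notin\sigma$, fix a path from the root to a vertex in the stage of $l$. Let $\alpha_l$ be the outcome that continues this path by $l$ and then follows $\sigma$. Let $\beta_l$ be the outcome that continues it by following $\sigma$ at once. Then
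\begin{equation}\label{eq:delta}
n_k(\omega_\sigma)=0,\qquad n_k(\alpha_l)-n_k(\beta_l)=\delta_{kl}\qquad(k,l\notin\sigma).
\end{equation}

\begin{lemma}\label{lem:policy}
For any policy $\sigma$, the CEG $\calC$ is log-linear if and only if every label $k$ satisfies
\begin{equation}\label{eq:expand}
n_k=n_k(\omega_\sigma)+\sum_{l\notin\sigma}\big(n_k(\alpha_l)-n_k(\beta_l)\big)\,n_l .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:delta}, if $f=c+\sum_{l\notin\sigma}c_ln_l$, then $c=f(\omega_\sigma)$ and $c_l=f(\alpha_l)-f(\beta_l)$. So the $d+1$ functions $1$ and $n_l$, $l\notin\sigma$, are linearly independent, and $n_k$ lies in their span exactly when \eqref{eq:expand} holds.
\end{proof}

\subsection{Proof for Theorem \ref{thm:existence}}\label{app:existence}

\textbf{Necessity.} By Lemma \ref{lem:reduce}(a), we may assume that $\calC$ is equivalent to a reduced colour-free CEG $\calG$. Lemma \ref{lem:model} gives (i) and (ii). By Lemmas \ref{lem:primitive} and \ref{lem:reduce}(b), both $P$ and $E(\calG)$ are in bijection with the primitive events. Under this identification, $z(\omega)$ is the cycle of $\widehat\calG$ formed by $*$ and the path of $\omega$. So $Z$ lies in the cycle space of $\widehat\calG$, which has dimension $|E(\calG)|-|V(\calG)|+2=d+1$.

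Apply \eqref{eq:delta} to $\calG$. It shows that the $d+1$ vectors $z(\omega_\sigma)$ and $z(\alpha_l)+z(\beta_l)$ are independent. Hence $Z$ is the whole cycle space.

\medskip
\noindent\textbf{Sufficiency.} Assume (i)--(iii), and write $R=R(\calC)$ and $\calM=\calM(\calC)=\calE(R)$. By (i), each $n_l$ is the indicator of $A_l$. Gluing the components of a graph at a vertex does not change its cycles, so Step 3 succeeds. Let $H$ be any graph that it returns.

\smallskip
\noindent\emph{Claim 1. Every non-negative $f\in R$ is a non-negative combination of the $n_e$ with $e\in P$. If $f$ takes only the values $0$ and $1$, it is a sum of such $n_e$ with disjoint events.}

Let $f\ne0$. If $f$ vanishes somewhere, consider the distributions proportional to $\exp(-\tau f)$. They lie in $\calM$, and as $\tau\to\infty$ they converge to the uniform distribution on $\{f=0\}$. So the support of $f$ is a non-empty zero set and contains a primitive event $A_e$. If $f$ vanishes nowhere, its support contains a primitive event trivially.

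Now subtract $(\min_{A_e}f)\,n_e$ from $f$. The result is non-negative and has smaller support, so the first statement follows by induction. When $f$ is an indicator, each coefficient is $1$ and each remainder is an indicator. This proves the second statement.

\smallskip
In particular, the $n_e$ with $e\in P$ span $R$. Taking $f=1$ shows that no $\pi(\omega)$ is empty. For each label $l$, fix $P_l\subseteq P$ with $n_l=\sum_{e\in P_l}n_e$, taking $P_l=\{l\}$ when $l\in P$. For $y\in Z$, define $y_l=\sum_{e\in P_l}y_e$ in $\mathbb F_2$. Then $z(\omega)_l\equiv n_l(\omega)\pmod 2$, and
\begin{equation}\label{eq:miss}
P_l\cap\pi(\omega)=\emptyset\quad\text{whenever $l$ does not occur on $\omega$.}
\end{equation}

\noindent\emph{Claim 2. For every policy $\sigma$, the map $y\mapsto(y_*,(y_l)_{l\notin\sigma})$ is an isomorphism from $Z$ onto $\mathbb F_2^{d+1}$.}

The coefficients in \eqref{eq:expand} are integers. Reducing modulo $2$ expresses each coordinate $y_e$ as a fixed linear function of $y_*$ and $(y_l)_{l\notin\sigma}$. This expression is valid for every $y=z(\omega)$, and hence on $Z$. So the map is injective. By \eqref{eq:delta}, it sends $z(\omega_\sigma)$ and the vectors $z(\alpha_l)+z(\beta_l)$ to the standard basis.

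\smallskip
\noindent\emph{Claim 3. Each $\pi(\omega)$ is a path in $H$ joining the two ends of $*$.}

Choose $\sigma$ with $\omega=\omega_\sigma$. Let $y\in Z$ be supported in $\pi(\omega)\cup\{*\}$. By \eqref{eq:miss}, $y_l=0$ for all $l\notin\sigma$. By Claim 2, $y$ is determined by $y_*$, so it is $0$ or $z(\omega)$. The non-zero vectors of minimal support in a cycle space are the cycles of the graph. Hence $\pi(\omega)\cup\{*\}$ is a cycle. It has at least two edges, so the ends $w_0,w_\infty$ of $*$ are distinct.

\smallskip
\noindent\emph{Claim 4. For $e\in P$, all the paths $\pi(\omega)$ with $\omega\in A_e$, read from $w_0$ to $w_\infty$, traverse $e$ in the same direction.}

The function $1-n_e\in R$ is non-negative and vanishes exactly on $A_e$. The limit used in Claim 1 shows that $A_e$ is the support of some $p_\theta$ with $\theta\in\overline\Theta$. Let $\Sigma$ be the set of policies that use only labels with $\theta_l>0$. By (i), $A_e=\{\omega_\sigma:\sigma\in\Sigma\}$. We can pass between any two members of $\Sigma$ by changing one stage at a time, without leaving $\Sigma$. So it suffices to compare $\omega=\omega_\sigma$ and $\omega'=\omega_{\sigma'}$, where $\sigma,\sigma'\in\Sigma$ and $\sigma'\setminus\sigma=\{k\}$.

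Let $y\in Z$ be supported in $\pi(\omega)\cup\pi(\omega')$. Then $y_*=0$, and \eqref{eq:miss} gives $y_l=0$ for all $l\notin\sigma\cup\{k\}$. By Claim 2, $y$ is determined by $y_k$. So the union of the two paths contains at most one cycle.

Fix any reference orientation of $H$, and let $\chi,\chi'$ be the signed incidence vectors of the two paths. Their difference is a real circulation supported on the union. It is therefore zero or a multiple of the signed incidence vector of that one cycle. If the paths traversed $e$ in opposite directions, then $\chi-\chi'$ would be $\pm2$ at $e$, and so all its non-zero entries would be $\pm2$. The two paths would then have the same edge set. They would be the same path from $w_0$ to $w_\infty$, a contradiction.

\smallskip
Thus Step 4 is well defined. Call its output $\calG$. Each $\pi(\omega)$ is a directed path of $\calG$, and these paths cover all its edges and vertices.

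\smallskip
\noindent\emph{Claim 5. $\calG$ is acyclic, and $\pi$ is a bijection from $\Omega$ onto its directed paths from $w_0$ to $w_\infty$.}

Let $F\subseteq\mathbb R^P$ be the space of real flows on $\calG$ that are conserved at every vertex except $w_0$ and $w_\infty$. The \emph{value} of a flow is its net outflow at $w_0$. Returning the value along $*$ identifies $F$ with the space of circulations of $H$. So $\dim F=\dim Z=d+1$. The vectors $\nu(\omega)=(n_e(\omega))_{e\in P}$ are flows of value one. The matrix $(n_e(\omega))$ has rank $\dim R=d+1$, so they span $F$.

Let $\varphi$ be a linear functional on $F$ with $\varphi(\nu(\omega))\ge0$ for all $\omega$. The function $\omega\mapsto\varphi(\nu(\omega))$ lies in $R$, so by Claim 1 it equals $\sum_ec_en_e$ with all $c_e\ge0$. As the $\nu(\omega)$ span $F$, we have $\varphi(x)=\sum_ec_ex_e$ for all $x\in F$. So $\varphi$ is non-negative on every non-negative flow. By Farkas' lemma, every non-negative flow is a non-negative combination of the $\nu(\omega)$.

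A directed cycle would give a non-zero non-negative flow of value zero, which is now impossible. A directed path from $w_0$ to $w_\infty$ gives a non-zero non-negative flow. So it contains some $\pi(\omega)$, and hence equals it.

Finally, $\pi(\omega)$ determines every $n_l(\omega)$ through the sets $P_l$. Two distinct outcomes use different labels of one stage at the point where they part in $\calC$, and by (i) neither visits that stage elsewhere. So $\pi$ is injective.

\smallskip
It follows that $\calG$ is a network in which edge $e$ is used by exactly the outcomes in $A_e$. These events are pairwise incomparable, and none equals $\Omega$ because each is a zero set. If $e$ were the only edge leaving its tail, then either that tail is the root and $A_e=\Omega$, or $A_f\subseteq A_e$ for an edge $f$ entering it. Both are impossible, and the same argument applies to incoming edges. So $\calG$ is a reduced colour-free CEG. As $R(\calG)=R$, Lemma \ref{lem:model} gives $\calM(\calG)=\calE(R)=\calM$.

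\medskip
\noindent\textbf{Running time.} There are $O(m)$ vertices, stages and labels. One graph search for each stage tests (i). Fix a policy and compute $\omega_\sigma$ and all $\alpha_l,\beta_l$ in $O(m^2)$ operations. For a given $k$, identity \eqref{eq:expand} says that certain integer edge weights have a prescribed sum along every root-to-sink path. A shortest and a longest path computation check this in $O(m)$ operations. So (ii) is tested in $O(m^2)$ operations.

We have $A_l\subseteq A_k$ exactly when no root-to-sink path uses $l$ once the edges labelled $k$ are deleted. A forward and a backward search for each $k$ therefore find $P$. The proof of Claim 2, which does not use (iii), supplies a basis of $Z$.

Gaussian elimination brings this basis to the form $[\,I\mid N\,]$, after permuting columns, in $O(m^3)$ operations. By the usual description of fundamental cycles, $Z$ is the cycle space of a connected graph exactly when the columns of $N$ can be made the edges of a tree in which every row of $N$ is the incidence vector of a path. The graph is then obtained by closing each path with the corresponding edge of $I$. The algorithm of \citet{bixby1988} finds such a tree, or shows that none exists, in time almost linear in the number of non-zero entries of $N$. Step 4 traces one path for each edge, in $O(m^2)$ operations in total. \qed

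\subsection{Proof for Theorem \ref{thm:size}}\label{app:size}

By Lemma \ref{lem:primitive},
\[
|E(\calC)|\ge|L|\ge\kappa(\calM),\qquad |V(\calC)|-1\ge|\mathbb U|=|L|-d\ge\kappa(\calM)-d .
\]
In each chain, the first inequality is an equality exactly when every stage is one position. The second is an equality exactly when every label is primitive. By Lemma \ref{lem:reduce}(b), both hold exactly when $\calC$ is colour-free and reduced. \qed

\subsection{Proof for Theorem \ref{thm:unique}}\label{app:unique}

Suppose that the edges of an undirected graph are split into two sets whose subgraphs share exactly two vertices. A \emph{twist} interchanges these two vertices as endpoints of the edges in one of the sets. Up to renaming vertices, it does not matter which set is chosen. Twists preserve the edge sets of cycles. Whitney's theorem states that two non-separable graphs on the same edge set with the same cycles are related, up to renaming vertices, by a sequence of twists (\citealp{whitney1933}; \citealp[Section 5.3]{oxley2011}).

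Let $\calG$ be a reduced colour-free CEG. Every edge of $\calG$ lies on a cycle of $\widehat\calG$ together with $*$, so $\widehat\calG$ is non-separable. In any twist of $\widehat\calG$, the side not containing $*$ is a segment $K$, and every segment arises in this way. By Theorem \ref{thm:existence}, applying Step 4 to the twisted graph, with the same root, gives a reduced colour-free CEG equivalent to $\calG$.

Each cycle $\pi(\omega)\cup\{*\}$ either misses $K$ or meets it in one path between the two shared vertices. After the twist, that path is traversed in the opposite order and the rest of the cycle is unchanged. So the new CEG is $\calG$ with $K$ reversed. This proves that reversals preserve the model.

Conversely, let $\calG'$ be a reduced colour-free CEG equivalent to $\calG$. Name the edges of both by their primitive events. By the necessity argument in Appendix \ref{app:existence}, $\widehat\calG$ and $\widehat{\calG'}$ both have cycle space $Z$. By Whitney's theorem, a sequence of reversals turns $\calG$ into a CEG $\calG''$ with $\widehat{\calG''}=\widehat{\calG'}$. The orientation is determined by which end of $*$ is the root. So $\calG'$ is either $\calG''$ or $\calG''$ read backwards.

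Finally, let $\widehat\calG$ be 3-connected. For any segment $K$, one of the two sides has no vertices other than $x$ and $y$. If it is $K$, the reversal changes nothing. Otherwise the edges outside $K$ are $*$ and edges parallel to it, and the reversal reads $\calG$ backwards. Theorem \ref{thm:size} completes the proof. \qed

\subsection{Proof for Theorem \ref{thm:bn}}\label{app:bn}

Number the variables in a topological order. The model $\calM_D$ comes from the staged tree with one stage for each variable and each configuration of its parents. The events $A_l$ are the cylinders that fix the variables of one family. So its space $R_D$ is spanned by the functions that depend on a single family.

\medskip
\noindent\textbf{Lower bound in (a).} Let $\calM(\calC)\supseteq\calM_D$. By Lemma \ref{lem:model}(b), $R_D\subseteq R(\calC)$. The outcomes passing through a vertex $w$ are all the pairs $(q,q')$, where $q$ is a path from the root to $w$ and $q'$ is a path from $w$ to the sink. On these outcomes, every $f\in R(\calC)$ has the form $g(q)+h(q')$. If both $g$ and $h$ are non-constant, then $f$ takes at least three values. So an indicator function in $R(\calC)$ depends on at most one of $q$ and $q'$.

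This applies to the indicators of the events $X_i=a$. It cannot happen that one of them is a non-constant function of $q$ and another is a non-constant function of $q'$, because both would then equal $1$ on some outcome. So $X_i$ depends on at most one of $q$ and $q'$. Call $i$ \emph{early} at $w$ if $X_i$ is a non-constant function of $q$, and \emph{late} if it is a non-constant function of $q'$.

If $i$ is early and $i'$ is late, then $i\ne i'$, and they are not adjacent in the moral graph. For otherwise the product of suitable indicators of $X_i$ and $X_{i'}$ would be an indicator in $R_D$ that depends on both $q$ and $q'$.

Now fix an outcome, with edges $e_1,\dots,e_k$ and vertices $v_0,\dots,v_k$. Variable $i$ is late at $v_j$ exactly when the prefix $e_1,\dots,e_j$ does not determine $X_i$. It is early at $v_j$ exactly when the suffix $e_{j+1},\dots,e_k$ does not determine $X_i$. So there are $a_i,b_i\in\{1,\dots,k\}$ such that $i$ is late exactly for $j<a_i$, and early exactly for $j\ge b_i$. If $i$ and $i'$ are equal or adjacent, then $i'$ is not late at $v_{b_i}$, so $a_{i'}\le b_i$. Hence the intervals $[a_i,b_i]$ are non-empty, and those of adjacent variables meet. The sets
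\begin{equation}\label{eq:bags}
B_j=\{i:a_i\le j\le b_i\},\qquad j=1,\dots,k,
\end{equation}
therefore form a path decomposition of the moral graph.

A variable in $B_j$ is not early at $v_{j-1}$ and not late at $v_j$. So it is constant on the set of all outcomes that use $e_j$. Writing $\rho(e)$ for the proportion of outcomes that use edge $e$, we obtain $\rho(e_j)\le1/|\bbX_{B_j}|$. Thus $\sum_j1/\rho(e_j)\ge\mu(D)$ for every outcome. Averaging gives
\[
|E(\calC)|=\frac1{|\Omega|}\sum_{\omega\in\Omega}\ \sum_{e\text{ on }\omega}\frac1{\rho(e)}\ \ge\ \mu(D).
\]

\noindent\textbf{Upper bound in (a).} Take an optimal decomposition $B_1,\dots,B_k$. No bag is contained in a neighbouring bag, since it could otherwise be deleted. Put $B_0=B_{k+1}=\emptyset$. For $0\le j\le k$, create a vertex at level $j$ for each configuration of $B_j\cap B_{j+1}$. For $1\le j\le k$, create an edge for each configuration of $B_j$, joining its restrictions at levels $j-1$ and $j$.

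Each variable occupies consecutive bags, so the root-to-sink paths correspond bijectively to $\Omega$. A vertex at level $j<k$ has $|\bbX_{B_{j+1}\setminus B_j}|\ge2$ outgoing edges. So this is a colour-free CEG $\calG$ with $\mu(D)$ edges, and $R(\calG)$ is spanned by the functions that depend on a single bag. Pairwise intersecting intervals have a common point, so every family lies in a bag. Hence $R_D\subseteq R(\calG)$ and $\calM_D\subseteq\calE(R(\calG))=\calM(\calG)$.

\medskip
\noindent\textbf{Part (b).} We first verify the well-known fact that $\calM_D$ is log-linear exactly when there is no v-structure. Fix a reference state for each variable. The indicators of the events $X_B=x_B$, where $x_B$ uses no reference state, form a basis of $\mathbb R^\Omega$. Those for which $B$ lies in some family form a basis of $R_D$. The number $d+1$ counts those for which $B$ is empty or lies in the family of its own last member. So $\dim R_D=d+1$ exactly when every non-empty subset of a family lies in the family of its last member. This holds exactly when every family is a clique of the skeleton, that is, when there is no v-structure. In that case the moral graph is the skeleton, and the maximal families are its maximal cliques.

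Suppose that there is no v-structure and that the skeleton is an interval graph. The maximal cliques of an interval graph can be ordered so that those containing any given vertex are consecutive \citep{gilmore1964}. Apply the construction above to this path decomposition. It gives a colour-free $\calG$ with $R(\calG)=R_D$, and so $\calM(\calG)=\calE(R_D)=\calM_D$.

Conversely, let $\calG$ be a colour-free CEG of $\calM_D$, which we may take to be reduced. The model is log-linear, so there is no v-structure. The event of each edge of $\calG$ is primitive, so by Lemma \ref{lem:primitive} it is a cylinder over a maximal clique. Form the bags \eqref{eq:bags} for any one outcome. The variables in $B_j$ are constant on the event of $e_j$, so $B_j$ is a clique. Hence two of the intervals $[a_i,b_i]$ meet if and only if their variables are adjacent. \qed

\subsection{Proof for Theorem \ref{thm:tests}}\label{app:tests}

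The labels are the settings $i$ and the pairs $(j,a)$ of a test and a result. The tree is square-free. The identities $\sum_in_i=1$ and $\sum_an_{(j,a)}=\sum_{i\in T_j}n_i$ eliminate one label from each stage, so it is also log-linear. Write its model as $\calE(R)$.

$\Leftarrow$ Split the tests into classes $J_1$ and $J_2$ with no overlap inside a class. Order $J_1$ by decreasing $|T_j|$, breaking ties arbitrarily. For each $j\in J_1$, create a vertex $x_j$ and a bundle of parallel edges into it, one for each result of $j$. The bundle starts at $x_{j'}$, where $j'$ is the last earlier test in $J_1$ with $T_{j'}\supseteq T_j$. It starts at $w_0$ if there is no such test.

The sets $T_j$ with $j\in J_1$ that contain a given setting $i$ are nested. So their bundles form the unique route from $w_0$ to some vertex $x(i)$, where $x(i)=w_0$ if there are none. Build the mirror image for $J_2$, with routes from vertices $y(i)$ to $w_\infty$. Finally, add an edge from $x(i)$ to $y(i)$ for each setting $i$. The root-to-sink paths are exactly the outcomes, and the edge indicators are exactly the functions $n_l$. Lemma \ref{lem:reduce}(a) gives a colour-free CEG with model $\calE(R)$.

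$\Rightarrow$ Let $\calG$ be a reduced colour-free CEG of the model. Its edges are the primitive labels. Changing the result of one test changes no other label of an outcome. Hence each label $(j,a)$ is primitive. Two outcomes that differ in one result have paths that differ in one edge each, so the results of a test form a bundle of parallel edges in $\calG$.

Overlapping tests occur on a common path, and by acyclicity they always occur in the same order. Direct each edge of the overlap graph according to this order. We show that there is no directed path $j\to k\to h$. Every vertex is then a source or a sink, and so the overlap graph is bipartite.

Suppose that $j\to k\to h$. A path through the bundle of $k$ consists of a prefix, an edge of that bundle and a suffix, and these can be chosen independently. Test $j$ can occur only in the prefix, and test $h$ only in the suffix. By the definition of overlap, some prefixes contain $j$ and others do not. The same holds for suffixes and $h$.

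Take one such path, with setting $i$. By Claim 1 of Appendix \ref{app:existence}, $A_i$ is a union of primitive events. So the path has an edge $e$ with $A_e\subseteq A_i$, and all paths through $e$ involve the same tests. If $e$ is not in the suffix, we can change the suffix so as to change whether $h$ is given. If $e$ is in the suffix, we can change the prefix so as to change whether $j$ is given. Both cases are contradictions. \qed

\begin{thebibliography}{99}

\bibitem[Amarilli et~al.(2020)]{amarilli2020}
A.~Amarilli, F.~Capelli, M.~Monet, and P.~Senellart.
Connecting knowledge compilation classes and width parameters.
\emph{Theory of Computing Systems}, 64:861--914, 2020.

\bibitem[Bixby and Cunningham(1980)]{bixby1980}
R.~E. Bixby and W.~H. Cunningham.
Converting linear programs to network problems.
\emph{Mathematics of Operations Research}, 5(3):321--357, 1980.

\bibitem[Bixby and Wagner(1988)]{bixby1988}
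R.~E. Bixby and D.~K. Wagner.
An almost linear-time algorithm for graph realization.
\emph{Mathematics of Operations Research}, 13(1):99--123, 1988.

\bibitem[Duarte and G\"orgen(2020)]{duarte2020}
E.~Duarte and C.~G\"orgen.
Equations defining probability tree models.
\emph{Journal of Symbolic Computation}, 99:127--146, 2020.

\bibitem[Geiger et~al.(2006)]{geiger2006}
D.~Geiger, C.~Meek, and B.~Sturmfels.
On the toric algebra of graphical models.
\emph{Annals of Statistics}, 34(3):1463--1492, 2006.

\bibitem[Gilmore and Hoffman(1964)]{gilmore1964}
P.~C. Gilmore and A.~J. Hoffman.
A characterization of comparability graphs and of interval graphs.
\emph{Canadian Journal of Mathematics}, 16:539--548, 1964.

\bibitem[G\"orgen and Smith(2018)]{gorgen2018}
C.~G\"orgen and J.~Q. Smith.
Equivalence classes of staged trees.
\emph{Bernoulli}, 24(4A):2676--2692, 2018.

\bibitem[G\"orgen et~al.(2018)]{gorgen2018b}
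C.~G\"orgen, A.~Bigatti, E.~Riccomagno, and J.~Q. Smith.
Discovery of statistical equivalence classes using computer algebra.
\emph{International Journal of Approximate Reasoning}, 95:167--184, 2018.

\bibitem[Higashitani and Ohsugi(2026)]{higashitani2026}
A.~Higashitani and H.~Ohsugi.
A matroidal criterion for flow polytopes to be order polytopes.
arXiv:2607.25426, 2026.

\bibitem[Leonelli and Varando(2022)]{leonelli2022}
M.~Leonelli and G.~Varando.
Structural learning of simple staged trees.
arXiv:2203.04390, 2022.

\bibitem[Oxley(2011)]{oxley2011}
J.~Oxley.
\emph{Matroid Theory}. Oxford University Press, second edition, 2011.

\bibitem[Shenvi and Smith(2020)]{shenvi2020}
A.~Shenvi and J.~Q. Smith.
Constructing a chain event graph from a staged tree.
In \emph{Proceedings of the 10th International Conference on Probabilistic Graphical Models}, PMLR 138:437--448, 2020.

\bibitem[Silander and Leong(2013)]{silander2013}
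T.~Silander and T.-Y. Leong.
A dynamic programming algorithm for learning chain event graphs.
In \emph{International Conference on Discovery Science}, pages 201--216, 2013.

\bibitem[Smith and Anderson(2008)]{smith2008}
J.~Q. Smith and P.~E. Anderson.
Conditional independence and chain event graphs.
\emph{Artificial Intelligence}, 172(1):42--68, 2008.

\bibitem[Thwaites and Smith(2015)]{thwaites2015}
P.~A. Thwaites and J.~Q. Smith.
A separation theorem for chain event graphs.
arXiv:1501.05215, 2015.

\bibitem[Tutte(1960)]{tutte1960}
W.~T. Tutte.
An algorithm for determining whether a given binary matroid is graphic.
\emph{Proceedings of the American Mathematical Society}, 11:905--917, 1960.

\bibitem[Whitney(1933)]{whitney1933}
H.~Whitney.
2-isomorphic graphs.
\emph{American Journal of Mathematics}, 55:245--254, 1933.

\end{thebibliography}
\end{document}
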